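# A Short Proof of the Perturbation Theorem for a Smooth Augmented Lagrangian Algorithm in Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang proved that, when the objective is bounded below and the problem is solvable, the objective values produced by their smooth augmented Lagrangian algorithm for semi-infinite programming converge to the right limit at zero of the perturbation function. We give a short direct proof of this theorem, assuming feasibility in place of solvability. The constraint violations of the iterates are dominated by the terms of two geometric series. This replaces the case analysis of the penalty sequence and the argument by contradiction in the original proof, and it shows in addition that the violations are summable. Neither the iterates nor the multipliers need be bounded. Two examples delimit the conclusions.

## 1. Introduction

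The problem studied in this note is the semi-infinite program (SIP)

$$\inf\{f(x)\mid x\in X\},\qquad X=\{x\in\mathbb R^n\mid g(x,s)\le 0\ \text{ for all } s\in\Omega\}, \tag{1.1}$$

with $\Omega\subset\mathbb R^m$ nonempty and compact, and $f$ and $g$ continuous. Our standing assumptions are

$$X\neq\emptyset,\qquad \underline f:=\inf_{x\in\mathbb R^n}f(x)>-\infty. \tag{1.2}$$

Fix a Borel probability measure $\mu$ on $\Omega$, write $[t]_+=\max\{t,0\}$, and measure the constraint violation by the continuous function

$$\varphi(x)=\int_\Omega[g(x,s)]_+\,d\mu(s). \tag{1.3}$$

This function vanishes on $X$. If the support of $\mu$ is all of $\Omega$, it vanishes only there.

The augmented Lagrangian goes back to Hestenes [1], Powell [2], and Rockafellar [3]. Liu and Wang [4] applied a smoothed version of it to the single constraint $\varphi(x)=0$. Their main result, the perturbation theorem [4, Theorem 3.3], identifies the limit of the objective values even when the iterates have no accumulation point. We know of no proof of it other than theirs, which has two stages. The first shows that $\varphi(x_k)\to0$. It treats bounded and unbounded penalty parameters separately, and in the unbounded case derives a contradiction along a subsequence by comparing the iterates with a feasible point. The second stage makes another comparison, with a sequence of approximate minimizers of relaxed problems, and then takes two successive limits.

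For finitely many constraints, related results on accumulation points were obtained by Birgin, Floudas, and Martínez [5] and, with growing multiplier bounds, by Birgin, De Marchi, and Mehlitz [6]. The proofs of [6, Theorems 3.3 and 3.5] also separate the two behaviors of the penalty sequence. Rubinov, Huang, and Yang [7] characterized the absence of a duality gap by lower semicontinuity of the perturbation function. Dolgopolik [8] linked primal convergence to the duality gap in an axiomatic framework.

The proof given here makes one comparison and does not ask whether the penalty parameters are bounded. Its key observation is that *each value of the penalty parameter is used by at most one iterate that fails the feasibility test*. The violations of the failing iterates are therefore dominated by one geometric series, and those of the passing iterates by another. Hence $\sum_k\varphi(x_k)<\infty$, which is more than is proved in [4], and the theorem follows from one line of inequalities.

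Several ingredients come from earlier work. Lemma 3.1 is a condensed form of the estimate [4, (3.11)]; placing it first makes the other comparison in [4] unnecessary. Bounding the squared violation through the reciprocal of the penalty parameter is standard; see Grapiglia and Yuan [9, Lemmas 2.4 and 2.5]. Counting penalty increases is familiar from complexity analysis; see Birgin and Martínez [10, proof of Theorem 3.1]. Our contribution is the summation in Lemma 3.2 and the shorter proof built on it. No result from these papers is assumed.

Section 2 recalls the algorithm. Section 3 proves the perturbation theorem and its two corollaries. Section 4 contains the examples.

## 2. Smooth Augmented Lagrangian Algorithm

For $\varepsilon\ge0$, the relaxed feasible set and the perturbation function are

$$R_\varepsilon=\{x\in\mathbb R^n\mid\varphi(x)\le\varepsilon\},\qquad \theta_f(\varepsilon)=\inf_{x\in R_\varepsilon}f(x). \tag{2.1}$$

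The function $\theta_f$ is nonincreasing, and it is finite by (1.2). Thus $v:=\lim_{\varepsilon\to0^+}\theta_f(\varepsilon)$ exists, and

$$\underline f\le\theta_f(\varepsilon)\le v\le\theta_f(0)<\infty\qquad(\varepsilon>0). \tag{2.2}$$

Let $\phi:\mathbb R\to\mathbb R$ be a continuous function such that

(a) $\phi$ is nonnegative and nondecreasing;

(b) $\phi(t)\ge t$ for $t>0$;

(c) $\phi(t)/t\to1$ as $t\to+\infty$.

These are the conditions of [4]. The differentiability of $f$, $g$, and $\phi$ assumed there will not be needed. For $r,\lambda,\rho>0$, the smooth augmented Lagrangian is

$$f_r(x,\lambda,\rho)=f(x)+\frac\rho2\left[r\int_\Omega\phi\Big(\frac{g(x,s)}r\Big)d\mu(s)+\frac\lambda\rho\right]^2-\frac{\lambda^2}{2\rho}. \tag{2.3}$$

**Algorithm 2.1** (Liu and Wang [4]). Choose $r_0,\varepsilon_0,\rho_0>0$. For $k=0,1,2,\dots$, perform the following steps.

*Step 1.* Set $r_k=2^{-k}r_0$ and $\varepsilon_k=2^{-k}\varepsilon_0$, and take any $\lambda_k$ with $0<\lambda_k\le\min\{r_k^{-1/2},\varepsilon_k^{-1/2}\}$.

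*Step 2.* Find $x_k$ such that

$$f_{r_k}(x_k,\lambda_k,\rho_k)\le\inf_{x\in\mathbb R^n}f_{r_k}(x,\lambda_k,\rho_k)+\varepsilon_k. \tag{2.4}$$

*Step 3.* Put $\rho_{k+1}=\rho_k$ if $\varphi(x_k)\le\varepsilon_k$, and $\rho_{k+1}=2\rho_k$ otherwise.

Expanding the square in (2.3) gives $f_{r_k}(x,\lambda_k,\rho_k)=f(x)+P_k(x)$, where

$$P_k=\frac{\rho_k}2h_k^2+\lambda_kh_k,\qquad h_k(x)=r_k\int_\Omega\phi\Big(\frac{g(x,s)}{r_k}\Big)d\mu(s). \tag{2.5}$$

Since $P_k\ge0$, the infimum in (2.4) is finite and Step 2 can always be carried out.

## 3. Convergence Properties

Throughout this section, (1.2) and (a)–(c) are in force and $\{x_k\}$ is any sequence produced by Algorithm 2.1.

By (c), there is $T>0$ with $\phi(t)\le2t$ for $t\ge T$. Together with (a) and (b), this gives $[t]_+\le\phi(t)\le2[t]_++\phi(T)$ for every real $t$. Substituting $t=g(x,s)/r_k$, multiplying by $r_k$, and integrating, we obtain

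$$\varphi(x)\le h_k(x)\le2\varphi(x)+\phi(T)\,r_k. \tag{3.1}$$

**Lemma 3.1.** *There is a constant $C>0$ such that, for all $k$,*

$$f(x_k)+P_k(x_k)\le v+C\,2^{-k/2}. \tag{3.2}$$

*Proof.* Let $x\in R_{\varepsilon_k}$. By (3.1), $0\le h_k(x)\le A2^{-k}$ with $A=2\varepsilon_0+\phi(T)r_0$. Since $\rho_k\le2^k\rho_0$ and $\lambda_k\le2^{k/2}\varepsilon_0^{-1/2}$, we have

$$P_k(x)+\varepsilon_k\le C\,2^{-k/2},\qquad C:=\tfrac12\rho_0A^2+A\varepsilon_0^{-1/2}+\varepsilon_0 .$$

So (2.4) gives $f(x_k)+P_k(x_k)\le f(x)+C2^{-k/2}$. Take the infimum over $x\in R_{\varepsilon_k}$ and use $\theta_f(\varepsilon_k)\le v$. $\square$

**Lemma 3.2.** *The series $\sum_{k\ge0}\varphi(x_k)$ converges.*

*Proof.* By (2.5), (3.1), and (3.2),

$$\rho_k\varphi(x_k)^2\le2P_k(x_k)\le B:=2(v+C-\underline f).$$

The penalty parameter never decreases, and it doubles whenever $\varphi(x_k)>\varepsilon_k$. Hence the indices with $\varphi(x_k)>\varepsilon_k$ carry pairwise distinct values $\rho_k\in\{\rho_0,2\rho_0,4\rho_0,\dots\}$. Bounding $\varphi(x_k)$ by $\sqrt{B/\rho_k}$ at these indices and by $\varepsilon_k$ at the others yields

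$$\sum_{k\ge0}\varphi(x_k)\le\sum_{j\ge0}\sqrt{\frac B{2^j\rho_0}}+\sum_{k\ge0}\frac{\varepsilon_0}{2^k}<\infty.\qquad\square$$

**Theorem 3.3** (the perturbation theorem of [4]). *Under (1.2) and (a)–(c), every sequence produced by Algorithm 2.1 satisfies*

(i) $\displaystyle\lim_{k\to\infty}f(x_k)=\lim_{\varepsilon\to0^+}\theta_f(\varepsilon)$;

(ii) $\displaystyle\lim_{k\to\infty}f_{r_k}(x_k,\lambda_k,\rho_k)=\lim_{\varepsilon\to0^+}\theta_f(\varepsilon)$;

(iii) $\displaystyle\lim_{k\to\infty}\left\{\frac{\rho_k}2\left[r_k\int_\Omega\phi\Big(\frac{g(x_k,s)}{r_k}\Big)d\mu(s)+\frac{\lambda_k}{\rho_k}\right]^2-\frac{\lambda_k^2}{2\rho_k}\right\}=0$.

*Proof.* By Lemma 3.2, the positive numbers $\delta_k=\varphi(x_k)+\varepsilon_k$ tend to zero. Since $x_k\in R_{\delta_k}$ and $P_k\ge0$, Lemma 3.1 gives

$$\theta_f(\delta_k)\le f(x_k)\le f(x_k)+P_k(x_k)\le v+C\,2^{-k/2}.$$

Both ends tend to $v$. This proves (i) and (ii), and (iii) is their difference. $\square$

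The two consequences drawn in [4] follow at once.

**Corollary 3.4.** *Every accumulation point of $\{x_k\}$ minimizes $f$ over $R_0$. If the support of $\mu$ is $\Omega$, every accumulation point solves SIP (1.1).*

*Proof.* Let $x^*$ be an accumulation point. By continuity, Lemma 3.2 gives $\varphi(x^*)=0$, and Theorem 3.3(i) gives $f(x^*)=v\le\theta_f(0)$. When $\mu$ has full support, $R_0=X$. $\square$

**Corollary 3.5.** *The values $f(x_k)$ converge to $\theta_f(0)$ exactly when $\theta_f$ is lower semicontinuous at $0$.*

*Proof.* By (2.2), lower semicontinuity at $0$ is equivalent to $v=\theta_f(0)$. Apply Theorem 3.3(i). $\square$

## 4. Examples

The first example shows that Theorem 3.3 cannot be recovered from statements about accumulation points. It also shows that the limit in the theorem may differ from the optimal value.

**Example 4.1.** Let $n=1$, $f(x)=e^{-x^2}$, and $g(x,s)=x^2e^{-x^2}$, with $\Omega$ and $\mu$ arbitrary. Then $X=R_0=\{0\}$ and $\theta_f(0)=1$. For $\varepsilon>0$, the set $R_\varepsilon$ contains every $x$ of sufficiently large modulus, so $\theta_f(\varepsilon)=0$. By Theorem 3.3, every run of the algorithm has $f(x_k)\to0$, and hence $|x_k|\to\infty$.

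In [4], $R_0$ is identified with $X$ without an explicit condition on $\mu$. Theorem 3.3 needs no such condition. The next example shows that the support hypothesis in the second assertion of Corollary 3.4 cannot simply be omitted.

**Example 4.2.** Let $n=1$, $\Omega=[0,1]$, $f(x)=x^2$, and $g(x,s)=s-x$, and let $\mu$ be the unit mass at $s=0$. Then $X=[1,\infty)$, whereas $R_0=[0,\infty)$ and $\theta_f\equiv0$. Theorem 3.3 gives $x_k\to0\notin X$.
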